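\documentclass[11pt,reqno]{amsart}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\keep}{\mathsf{keep}}
\newcommand{\pay}{\mathsf{pay}}
\newcommand{\fee}{\mathsf{fee}}

\title[Precommitment in Stackelberg stopping games]{Precommitment in Stackelberg stopping games: an index rule for atomless chains and the existence problem for finite chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

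\begin{document}

\begin{abstract}
We study the form and the existence of optimal commitments in the discounted discrete-time Stackelberg stopping game of Zhang and Zhou. Payoffs are bounded, and the follower uses his earliest optimal stopping time.

We first solve the leader's problem when the transition kernel has densities with respect to an atomless measure. Her value is approached, uniformly and at an explicit rate, by pure strategies that track the discounted running maximum of an index of the state. It is attained at all states if and only if it is attained by a pure strategy that is stationary along the path of play. We then turn to finite state spaces, where this equivalence fails. There an optimal commitment, if one exists, can be chosen with finite memory. However, for every pair of distinct rational discount factors, deciding whether one exists is $\Sigma^0_2$-complete, and hence strictly harder than the halting problem. This holds for a fixed finite game in which only one payoff entry varies.
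\end{abstract}

\maketitle

\section{Introduction}

In a Dynkin game \cite{Dynkin}, each of two players chooses when to stop, and the rewards depend on who does so first. Most of the theory concerns Nash equilibria; see \cite{HZ,CLN} and the references therein. Zhang and Zhou \cite{ZZ} introduced a sequential version, the Stackelberg stopping game. Player 1 (the leader, she) announces a randomized stopping policy, and Player 2 (the follower, he) answers with his earliest optimal stopping time.

What the leader announces for tomorrow affects whether the follower stays today, so her problem is time inconsistent in the sense of \cite{Strotz}. A policy that is optimal at the initial date is called a precommitment strategy. In \cite[Section 3.1]{ZZ} the leader's value is characterized by a Bellman equation whose state includes the utility promised to the follower. Each step of that equation is a constrained optimization over a pair of measurable functions. It is also shown in \cite{ZZ}, by example, that the supremum need not be attained. This leaves two basic questions: what should the leader commit to, and when does a precommitment strategy exist? We study both without any order or continuity condition on the payoffs. The answers depend sharply on whether the chain has atoms.

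We begin with kernels that have densities with respect to an atomless measure, such as a Black--Scholes price observed at discrete dates. We construct an index $\ell$ of the state such that, at date $t$, the leader should act as if she gave the follower's payoff the weight
\begin{equation}\label{eq:max}
\Lambda_t=\max_{0\le s<t}\,(\delta_2/\delta_1)^{t-s}\ell(X_s),\qquad \Lambda_0=0,
\end{equation}
where $\delta_1,\delta_2$ are the discount factors. A small perturbation of this rule overcomes the follower's tie-breaking and gives pure $\varepsilon$-optimal strategies (Theorem~\ref{thm:index}). Thus randomization, which is strictly profitable in the example of \cite{ZZ}, does not raise the value on such chains. We then show that a precommitment strategy exists exactly when a pure stationary plan is optimal. Apart from ties, existence is determined by one pointwise inequality (Theorem~\ref{thm:exist}).

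On a finite state space, an optimal commitment may contain promises that the leader would later like to break. We prove that, if a precommitment strategy exists, then one exists that restarts after a bounded number of periods and so has finite memory (Theorem~\ref{thm:renewal}). Nevertheless, no effective criterion for existence is possible. For any rational $\delta_1\ne\delta_2$ there is a single finite game in which the set of values of one payoff entry that admit a precommitment strategy is $\Sigma^0_2$-complete (Theorem~\ref{thm:hard}). Existence therefore cannot be decided even with an oracle for the halting problem. Whether it is decidable for finite chains with $\delta_1=\delta_2$ remains open.

Our first results are related to the theory of contracts with limited commitment. The use of a Lagrange multiplier as a state variable is due to Marcet and Marimon \cite{MM}. Terms that are revised only when a participation constraint binds go back to \cite{HH,TW}. Running extrema also appear in the representation theorem of \cite{BE} and in the approval problem of \cite{McC}. The difficulty caused by flat parts of the Pareto frontier is treated in \cite{CK}, and our way around it is a purification in the spirit of \cite{DWW}. Closest to our model is \cite{ZCC}, which computes optimal randomized policies under participation constraints in finite Markov decision processes. In the game of \cite{ZZ}, the leader has no public lottery, she can dismiss the follower only by a threat, and his participation constraints are strict. Her problem is therefore not convex in general, and its feasible set is not closed.

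Our results on finite chains are related to work on the complexity of commitment. Hardness results for stochastic games appear in \cite{LMCPI}, and unequal discount factors are studied in \cite{BPSTT}. For deterministic policies under participation constraints, \cite{ZCC} proves NP-hardness by letting random branches share one budget, an idea that we also use. The discounted Stackelberg threshold problem on graphs is linked to the target discounted-sum problem in \cite{FGR}. Several discount factors are used in \cite{BH} to prove that containment of discounted-sum automata is undecidable. Our question is attainment of the value, in a game where neither player controls the chain. We store the tape of a Turing machine in the probabilities of parallel branches of the chain, and the difference in patience enforces a correct computation.

The paper is organized as follows. Section~\ref{sec:model} states the model, reformulates it in terms of threats and promises, and gives a motivating example. Section~\ref{sec:atomless} treats atomless chains and Section~\ref{sec:finite} treats finite chains. The results of Section~\ref{sec:main} are proved in Section~\ref{sec:proof}.

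\section{The Stackelberg Stopping Game}\label{sec:model}

\subsection{Policies and Values}
Let $X$ be a Markov chain with transition kernel $\Pi$ on a Polish space $\bX$, and write $\Pi\phi(x)=\int\phi(y)\Pi(x,dy)$. Player $i$ has discount factor $\delta_i\in(0,1)$. The reward of Player $i$ is $f_i$ for stopping first, $g_i$ if the opponent stops first, $h_i$ if both stop together, and $0$ if nobody ever stops. These functions are Borel and bounded in absolute value by a constant $K$.

At each date the follower sees whether the leader stops before he acts. If she stops, the two payoffs are therefore
\[
V_S=h_1\one_{\{h_2\ge g_2\}}+f_1\one_{\{h_2<g_2\}},\qquad W_S=h_2\vee g_2 .
\]
A \emph{history} is a finite sequence $\omega=(x_0,\dots,x_t)$. Unless stated otherwise, $x$ denotes its last state, and $\omega y$ is its extension by $y$. A \emph{policy} is a Borel function $P$ from histories to $[0,1]$, giving the conditional probability that the leader stops. Let $Q(\omega)\in\{0,1\}$ indicate whether the follower stops when she does not. The conditional payoffs $V$ of the leader and $W$ of the follower are the unique bounded Borel solutions of
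\begin{equation}\label{eq:rec}
\begin{aligned}
V&=PV_S+(1-P)\big[Qg_1+(1-Q)u\big],& u(\omega)&=\delta_1\int V(\omega y)\Pi(x,dy),\\
W&=PW_S+(1-P)\big[Qf_2+(1-Q)w\big],& w(\omega)&=\delta_2\int W(\omega y)\Pi(x,dy).
\end{aligned}
\end{equation}
As in \cite[Section 3.1]{ZZ}, the follower's earliest optimal response to $P$ is $Q=\one_{\{w\le f_2\}}$, so that the bracket in the second line becomes $f_2\vee w$. With either form of the bracket, the equations are monotone contractions. Hence bounded subsolutions lie below the solution and bounded supersolutions lie above it. We write $V(x,P)$ and $W(x,P)$ for the payoffs from the initial state $x$ under this response.

\begin{definition}
The leader's value is $v(x)=\sup_PV(x,P)$. A policy $P$ is a precommitment strategy if $V(x,P)=v(x)$ for every $x\in\bX$.
\end{definition}

\subsection{Threats, Promises and Motivation}
Let $\underline W$ and $\overline W$ be the bounded Borel solutions of
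\[
\underline W=W_S\wedge(f_2\vee\delta_2\Pi\underline W),\qquad \overline W=W_S\vee f_2\vee\delta_2\Pi\overline W .
\]
By comparison, $\underline W\le W\le\overline W$ under every policy, and the upper bound holds for every $Q$. The Markov policy $\underline p=\one_{\{\underline W=W_S\}}$ gives the follower exactly $\underline W$. It is the leader's strongest threat. Put
\[
\bar c=\delta_2\Pi\overline W,\qquad \Gamma=\{\delta_2\Pi\underline W\le f_2\},\qquad C=\{\bar c>f_2\}.
\]
The follower can be driven out on $\Gamma$ and can be persuaded to stay on $C$. Note that $\Gamma\cup C=\bX$.

\begin{definition}
A plan is a Borel pair $\sigma=(P,Q)$, with payoffs $V^\sigma,W^\sigma$ given by \eqref{eq:rec}. It is admissible if, at every history with $P(\omega)<1$,
\[
Q(\omega)=1\ \Rightarrow\ x\in\Gamma,\qquad Q(\omega)=0\ \Rightarrow\ w(\omega)>f_2(x).
\]
It is optimal if it is admissible and $V^\sigma(x)=v(x)$ for all $x$. It is pure if $P\in\{0,1\}$, and stationary if $(P,Q)$ depends only on the last state. For finite $\bX$, it has memory $n$ if $(P,Q)(\omega)$ is the output of a deterministic automaton with at most $n$ states that reads $\omega$.
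\end{definition}

For example, the stationary plan $\bar\sigma=(\one_{\{\overline W=W_S\}},\one_{\bX\setminus C})$ is admissible and gives the follower $\overline W$.

\begin{lemma}\label{lem:plan}
Every policy, together with the follower's response, is an admissible plan. Conversely, for every admissible plan $\sigma$ there is a policy $P'$ with $V(\cdot,P')=V^\sigma$ and $W(\cdot,P')=W^\sigma$ on $\bX$, and $P'$ is pure if $\sigma$ is. In particular, a precommitment strategy exists if and only if an optimal plan exists.
\end{lemma}

\begin{proof}
The first assertion follows from $w\ge\delta_2\Pi\underline W$. For the second, call a history \emph{late} if $Q=1$ at one of its proper prefixes. Let $P'=\underline p$ on late histories and $P'=P$ on the others. Consider the function equal to $\underline W$ on late histories and to $W^\sigma$ on the others. At a history that is not late and has $P<1$, its continuation value is $\delta_2\Pi\underline W\le f_2$ if $Q=1$, and is $w>f_2$ if $Q=0$. Hence this function solves the follower's equation for $P'$, and his response equals $Q$ at these histories. The two equations for $V$ then coincide on the histories that are not late.
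\end{proof}

In the following games the leader's own stop serves only as a threat. Let $\bX$ be finite, and take running rewards $\varphi_i$ and terminal rewards $\psi_i$. For a nonrandomized stopping time $\rho\le\infty$ of $X$, put
\[
U_i(\rho)=\bE_x\Big[\sum_{t<\rho}\delta_i^t\varphi_i(X_t)+\delta_i^\rho\psi_i(X_\rho)\Big].
\]
Call $\rho$ \emph{acceptable} if, at each history of positive probability with $t<\rho$, the follower's expected remaining reward, discounted to date $t$, strictly exceeds $\psi_2(X_t)$.

\begin{lemma}\label{lem:threat}
Let $\Phi_i=(I-\delta_i\Pi)^{-1}\varphi_i$. Consider the game with
\[
g_1=\psi_1-\Phi_1,\qquad f_2=\psi_2-\Phi_2,\qquad f_1=h_1=g_2=h_2=-M,
\]
where $\delta_2M>\|g_1\|_\infty\vee\|f_2\|_\infty$. Then $v(x)+\Phi_1(x)=\sup\{U_1(\rho):\rho\text{ acceptable}\}$, and this supremum is attained if and only if $v(x)$ is attained.
\end{lemma}

\begin{proof}
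Here $\underline W=-M$ and $\Gamma=\bX$. We have $U_i(\rho)=\Phi_i(x)+\bE_x[\delta_i^\rho(\psi_i-\Phi_i)(X_\rho)]$, and likewise conditionally on a history. So an acceptable $\rho$ defines an admissible plan in which only the follower stops, with payoff $U_1(\rho)-\Phi_1(x)$ for the leader. On histories that are never reached we use $\bar\sigma$.

Conversely, take an admissible plan, set $Q=1$ wherever $P=1$, and then replace $P$ by $0$. The new payoffs are at least $-M$, so they are supersolutions of the old equations. Thus both payoffs weakly increase at every history. The new plan is admissible, and the first time that $Q=1$ is acceptable.
\end{proof}

\begin{remark}\label{rmk:example}
Let $\delta_1=\delta_2=1/2$, and let the chain move deterministically along $x_0\to y\to z\to\partial$, with $\partial$ absorbing. Take $\varphi_i=0$ and $M=20$, and let $(g_1,f_2)$ equal $(0,1)$, $(4,0)$, $(4,8)$, $(0,0)$ at these four states. Starting from $y$, the leader drives the follower out at once. Starting from $x_0$, that prospect would make him leave immediately, so she promises to let him stay until $z$ and obtains $v(x_0)=1$. A precommitment strategy exists, but no stationary plan is optimal.

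Now add to the state an i.i.d.\ uniform coordinate that does not enter the payoffs. The leader can drive the follower out at $y$ on any event of probability less than $1/2$. Her value at $x_0$ becomes $3/2$ and is no longer attained.
\end{remark}

\section{Precommitment Strategies}\label{sec:main}

\subsection{Atomless Chains}\label{sec:atomless}

\begin{assumption}\label{asp}
There is an atomless probability measure $\mu$ on $\bX$ such that $\Pi(x,\cdot)\ll\mu$ for every $x$.
\end{assumption}

Put $\gamma=\delta_2/\delta_1$. Let $\cH$ be the set of Borel functions $H$ on $\bX\times[0,\infty)$ that are convex and $K$-Lipschitz in the second variable $\lambda$ and satisfy $|H(x,\lambda)-\lambda\overline W(x)|\le K$. It is nonempty and complete for the uniform distance. We write $\partial_\pm$ for the one-sided derivatives in $\lambda$, with the convention $\partial_-=\partial_+$ at $\lambda=0$.

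For a margin $\eta\in[0,1)$, put $\theta_\eta=f_2+\eta(\bar c-f_2)$ on $C$. Given $H\in\cH$, define
\[
G(x,\lambda)=\delta_1\int H(y,\gamma\lambda)\Pi(x,dy),\qquad
R(x,\lambda)=\inf_{\nu\ge\lambda}\big\{G(x,\nu)-(\nu-\lambda)\theta_\eta(x)\big\}\quad(x\in C),
\]
and
\begin{equation}\label{eq:T}
T_\eta H(x,\lambda)=\max\big\{V_S(x)+\lambda W_S(x),\ \ g_1(x)+\lambda f_2(x),\ \ R(x,\lambda)\big\}.
\end{equation}
The second term is present only for $x\in\Gamma$, and the third only for $x\in C$. The three terms correspond to the decisions \emph{the leader stops} ($P=1$), \emph{the follower stops} ($P=0,Q=1$) and \emph{both continue} ($P=Q=0$).

\begin{lemma}\label{lem:T}
Let Assumption~\ref{asp} hold. The operator $T_\eta$ is a $\delta_1$-contraction of $\cH$. Let $H_\eta$ be its fixed point and $G_\eta,R_\eta$ the associated functions. Then the index
\[
\ell_\eta(x)=\min\{\lambda\ge0:\partial_+G_\eta(x,\lambda)\ge\theta_\eta(x)\},\qquad x\in C,
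\]
is finite and Borel. Moreover, there is a Borel map $\chi:\bX\times\bX\to\{-,+\}$ such that
\begin{equation}\label{eq:split}
\delta_2\int\partial_{\chi(x,y)}H_\eta\big(y,\gamma\ell_\eta(x)\big)\Pi(x,dy)=\theta_\eta(x)\qquad\text{whenever }\ell_\eta(x)>0.
\end{equation}
\end{lemma}

\begin{definition}[\textbf{Index Plan}]
The index plan with margin $\eta$ carries a weight $\lambda$ and a sign $s$, initially $(0,+)$. At the state $x$ it takes the decision of the first term in \eqref{eq:T} whose value at $\lambda$ is $H_\eta(x,\lambda)$ and whose derivative $\partial_s$ is $\partial_sH_\eta(x,\lambda)$. If both players continue and the next state is $y$, the new pair is
\[
\lambda'=\gamma\big(\lambda\vee\ell_\eta(x)\big),\qquad
s'=\begin{cases}s,&\text{if }\partial_sG_\eta(x,\lambda)\ge\theta_\eta(x),\\ \chi(x,y),&\text{otherwise.}\end{cases}
\]
After a stopping decision the pair is reset to $(0,+)$.
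\end{definition}

Such a term exists, because a one-sided derivative of a finite maximum is that of one of the maximizing terms. Along the path of play the weight is \eqref{eq:max} with $\ell=\ell_\eta$. The sign serves only to break ties.

\begin{theorem}\label{thm:index}
Let Assumption~\ref{asp} hold. Then
\[
H_0(x,\lambda)=\sup_P\{V(x,P)+\lambda W(x,P)\},\qquad x\in\bX,\ \lambda\ge0.
\]
In particular, $v=H_0(\cdot,0)$ is Borel. For every $\eta\in(0,1)$, the index plan $\sigma_\eta$ is pure and admissible, and
\[
0\le v(x)-V^{\sigma_\eta}(x)\le\frac{2K\eta}{(1-\eta)(1-\delta_1)},\qquad x\in\bX .
\]
The index plan $\sigma_0$ gives the leader exactly $v$, and satisfies $w\ge f_2$ whenever both players continue.
\end{theorem}

Thus only the follower's tie-breaking rule can prevent the leader from implementing $\sigma_0$. The next result describes when the value is attained. Let $\overline N=\{x\in C:R_0(x,0)=v(x)\}$. Let $N\subset\overline N$ be the set where $R_0$ is the only maximizing term in \eqref{eq:T} at $\lambda=0$.

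\begin{theorem}\label{thm:exist}
Let Assumption~\ref{asp} hold.
\begin{enumerate}
\item[(i)] A precommitment strategy exists if and only if some pure stationary plan is optimal.
\item[(ii)] For existence, it is necessary that $\partial_+G_0(\cdot,0)>f_2$ on $N$, and sufficient that this inequality hold on $\overline N$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (ii), no precommitment strategy exists if $\ell_0(x)>0$ at some $x\in N$. In the atomless version of Remark~\ref{rmk:example}, $G_0(x_0,\lambda)=\max\{2,1+2\lambda\}$, so that $\ell_0(x_0)=1/2$ and $R_0(x_0,0)=3/2$.
\end{remark}

\subsection{Finite Chains}\label{sec:finite}
Remark~\ref{rmk:example} shows that Theorem~\ref{thm:exist}(i) fails on finite chains. The following result replaces it. A game is called \emph{rational} if its payoffs, transition probabilities and discount factors are rational.

\begin{theorem}\label{thm:renewal}
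Let $\bX$ be finite, and suppose that a precommitment strategy exists. Then some plan with finite memory is optimal. If in addition the game is rational, then $v(x)$ is algebraic for every $x$.
\end{theorem}

Recall that a set is $\Sigma^0_2$ if it has the form $\{z:\exists n\,\forall m\ S(z,n,m)\}$ with $S$ decidable. It is $\Sigma^0_2$-complete if, in addition, every $\Sigma_2^0$ set reduces to it by a computable map. Such a set cannot be decided with an oracle for the halting problem; see \cite[Chapter IV]{Soare}.

\begin{theorem}\label{thm:hard}
The set of finite rational games that have a precommitment strategy is $\Sigma^0_2$. For every pair of rational discount factors $\delta_1\neq\delta_2$, there are a finite rational game and a state $x_0$ such that
\[
\{z\in\mathbb Q:\text{ a precommitment strategy exists when $f_2(x_0)$ is replaced by }z\}
\]
is $\Sigma^0_2$-complete.
\end{theorem}

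\begin{corollary}\label{cor}
Fix rational $\delta_1\ne\delta_2$. Among the finite rational games that have a precommitment strategy, the least memory of an optimal plan is not bounded by any computable function of the data. Moreover, there is a finite rational game in which the leader's value at some state is transcendental.
\end{corollary}

\section{Proof of Main Results}\label{sec:proof}

\subsection{Proofs in Section \ref{sec:atomless}}

\begin{proof}[Proof of Lemma \ref{lem:T}]
Let $H\in\cH$ and $x\in C$. We suppress $x$ and write $\theta=\theta_\eta$. The function $G$ is convex and $K$-Lipschitz, and $|G(\lambda)-\lambda\bar c|\le K$. Hence $\partial_+G$ is right-continuous and increases to $\bar c>\theta$. So $\ell=\min\{\lambda:\partial_+G(\lambda)\ge\theta\}$ is finite. It is Borel in $x$, since $\{\ell\le\lambda\}=\{\partial_+G(\lambda)\ge\theta\}$. The infimum defining $R$ is attained at $\nu=\lambda\vee\ell$, which gives
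\begin{equation}\label{eq:R}
R(\lambda)=G(\nu)-(\nu-\lambda)\theta,\qquad \partial_\pm R(\lambda)=\theta\vee\partial_\pm G(\lambda).
\end{equation}
Thus $R$ is Borel, convex and $K$-Lipschitz. Since $R(\lambda)\le G(\lambda)$, we also have
\begin{equation}\label{eq:Rbound}
\lambda\bar c-K+(\nu-\lambda)(\bar c-\theta)\le R(\lambda)\le\lambda\bar c+K.
\end{equation}
Now $\overline W=W_S\vee\bar c$ on $C$, and $\overline W=W_S\vee f_2$ on $\bX\setminus C\subset\Gamma$. It follows that $T_\eta H\in\cH$. Changing $H$ by at most $d$ changes $G$, $R$ and $T_\eta H$ by at most $\delta_1d$, so $T_\eta$ is a contraction.

By dominated convergence,
\begin{equation}\label{eq:dG}
\partial_\pm G_\eta(x,\lambda)=\delta_2\int\partial_\pm H_\eta(y,\gamma\lambda)\Pi(x,dy).
\end{equation}
Fix a Borel injection $\phi:\bX\to(0,1)$. For $z\in[0,1]$, let $F(x,z)$ be the left side of \eqref{eq:split} with the sign $+$ on $\{\phi(y)\le z\}$ and the sign $-$ elsewhere. This is nondecreasing in $z$, and it is continuous because $\Pi(x,\cdot)$ has no atoms. If $\ell_\eta(x)>0$, then
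\[
F(x,0)=\partial_-G_\eta(x,\ell_\eta(x))\le\theta_\eta(x)\le\partial_+G_\eta(x,\ell_\eta(x))=F(x,1).
\]
Let $\zeta(x)$ be the least solution of $F(x,z)=\theta_\eta(x)$. It is Borel, since $\{\zeta\le z\}=\{F(\cdot,z)\ge\theta_\eta\}$. Take $\chi(x,y)=+$ if $\ell_\eta(x)>0$ and $\phi(y)\le\zeta(x)$, and $\chi(x,y)=-$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:index}]
\emph{Step 1: the upper bound.} Fix an admissible plan and put
\[
\Delta=\sup_{\omega,\lambda}\big(V(\omega)+\lambda W(\omega)-H_0(x,\lambda)\big)^+ .
\]
Since $W\le\overline W$, we have $\Delta\le2K$. Suppose that $P(\omega)<1$ and $Q(\omega)=0$. Then $f_2<w\le\bar c$, so $x\in C$, and for every $\nu\ge\lambda$,
\[
u+\lambda w\le u+\nu w-(\nu-\lambda)f_2\le G_0(x,\nu)-(\nu-\lambda)f_2+\delta_1\Delta .
\]
Hence $u+\lambda w\le H_0(x,\lambda)+\delta_1\Delta$. The two stopping outcomes are bounded by $H_0(x,\lambda)$ directly from \eqref{eq:T}. So $\Delta\le\delta_1\Delta$, and $\Delta=0$. We have shown that every admissible plan satisfies
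\begin{equation}\label{eq:weak}
V(\omega)+\lambda W(\omega)\le H_0(x,\lambda),\qquad u(\omega)+\lambda w(\omega)\le G_0(x,\lambda).
\end{equation}

\emph{Step 2: the payoffs of the index plan.} Let the plan start from an arbitrary weight. At a history with last state $x$ and pair $(\lambda,s)$, define
\[
\widetilde W=\partial_sH_\eta(x,\lambda),\qquad \widetilde V=H_\eta(x,\lambda)-\lambda\partial_sH_\eta(x,\lambda).
\]
Both are bounded by $K$. For $\widetilde V$, convexity gives $\widetilde V\le H_\eta(x,0)\le K$, and $\partial_sH_\eta\le\overline W$ gives $\widetilde V\ge-K$.

We check that they solve \eqref{eq:rec}. This is immediate for the two stopping decisions. Suppose that both players continue, and let $\nu=\lambda\vee\ell_\eta(x)$. By \eqref{eq:R}, $\widetilde W=\theta_\eta\vee\partial_sG_\eta(x,\lambda)$.
\begin{itemize}
\item If $\partial_sG_\eta(x,\lambda)\ge\theta_\eta$, then $\nu=\lambda$ and $\widetilde W=\partial_sG_\eta(x,\lambda)$.
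\item Otherwise $\ell_\eta(x)>0$, $\nu=\ell_\eta(x)$ and $\widetilde W=\theta_\eta$.
\end{itemize}
By \eqref{eq:dG} in the first case and \eqref{eq:split} in the second, $\delta_2\int\widetilde W(\omega y)\Pi(x,dy)=\widetilde W(\omega)$. In both cases $(\nu-\lambda)(\widetilde W-\theta_\eta)=0$. Therefore
\[
\delta_1\int\widetilde V(\omega y)\Pi(x,dy)=G_\eta(x,\nu)-\nu\widetilde W=R_\eta(x,\lambda)-\lambda\widetilde W=\widetilde V(\omega).
\]
So $\widetilde V,\widetilde W$ are the payoffs of the plan. In particular, $V+\lambda W=H_\eta(x,\lambda)$, and $w\ge\theta_\eta$ whenever both players continue. For $\eta>0$ we have $\theta_\eta>f_2$ on $C$, so the plan is admissible.

\emph{Step 3: the cost of the margin.} Fix $H\in\cH$, and let $\nu$ be the minimizer in the definition of $R$ for the margin $\eta$. By \eqref{eq:Rbound}, $(\nu-\lambda)(1-\eta)(\bar c-f_2)\le2K$. Using the same $\nu$ for the margin $0$ shows that
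\[
0\le T_0H-T_\eta H\le \frac{2K\eta}{1-\eta}.
\]
By the contraction property, $\|H_0-H_\eta\|_\infty\le2K\eta/((1-\eta)(1-\delta_1))$. The theorem now follows from Steps 1 and 2 and Lemma~\ref{lem:plan}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Suppose that $\partial_+G_0(\cdot,0)>f_2$ on $\overline N$. Then the pair carried by $\sigma_0$ always equals $(0,+)$, and $w=\partial_+G_0(x,0)>f_2(x)$ whenever both players continue. So $\sigma_0$ is admissible and optimal. This proves the sufficiency in (ii).

Now assume that the set $\mathcal O$ of optimal plans is nonempty. Take $\sigma\in\mathcal O$ and $x\in\bX$. By \eqref{eq:rec}, $v(x)=V(x)$ is a convex combination of payoffs of admissible plans. Hence each outcome that has positive weight at $x$ gives the leader exactly $v(x)$.

Suppose that $P(x)<1$ and $Q(x)=0$, which is necessarily the case for $x\in N$. Then $u(x)=v(x)$ and $w(x)>f_2(x)$. With $\ell=\ell_0(x)$, \eqref{eq:weak} gives
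\[
v(x)\ge R_0(x,0)=G_0(x,\ell)-\ell f_2(x)\ge v(x)+\ell\big(w(x)-f_2(x)\big).
\]
Thus $\ell=0$ and $\delta_1\Pi v(x)=G_0(x,0)=v(x)=u(x)$. By \eqref{eq:weak} again, $\partial_+G_0(x,0)\ge w(x)>f_2(x)$. This proves the necessity in (ii).

It also follows that $V(xy)=v(y)$ for $\Pi(x,\cdot)$-almost every $y$. Define a plan $\sigma'$ as follows. From an initial state $y$ with $V(xy)=v(y)$, it acts as $\sigma$ does from $xy$. From any other initial state, it equals $\sigma$. Then $\sigma'\in\mathcal O$ and $w(x)=\delta_2\Pi W^{\sigma'}(x)$. Let $Z$ be a bounded Borel version of the $\mu$-essential supremum of the functions $W^{\tau}$, $\tau\in\mathcal O$, on $\bX$. Since $\Pi(x,\cdot)\ll\mu$, we obtain
\[
f_2(x)<w(x)\le\delta_2\Pi Z(x).
\]

We now call a decision \emph{allowed} at a state, and give it a score, according to this table.
\[
\begin{array}{l|l|l}
\text{decision}&\text{allowed if}&\text{score}\\\hline
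\text{the leader stops}&V_S=v&W_S\\
\text{the follower stops}&x\in\Gamma\text{ and }g_1=v&f_2\\
\text{both continue}&\delta_1\Pi v=v\text{ and }\delta_2\Pi Z>f_2&\delta_2\Pi Z
\end{array}
\]
We have shown that some decision is allowed at every state. We have also shown that the largest allowed score $Z'$ satisfies $Z'\ge W^\sigma$ on $\bX$ for every $\sigma\in\mathcal O$. Hence $Z'\ge Z$ $\mu$-a.e., and $\Pi Z'\ge\Pi Z$ everywhere.

Let $\hat\sigma$ be the pure stationary plan that takes the first allowed decision with score $Z'$. Then $Z'$ is a subsolution of the follower's equation \eqref{eq:rec} for $\hat\sigma$, so $W^{\hat\sigma}\ge Z'$. Where both players continue, $\delta_2\Pi W^{\hat\sigma}\ge\delta_2\Pi Z>f_2$. So $\hat\sigma$ is admissible. Finally, $v$ solves the leader's equation for $\hat\sigma$, so $\hat\sigma$ is optimal. The converse in (i) is Lemma~\ref{lem:plan}.
\end{proof}

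\subsection{Proofs in Section \ref{sec:finite}}
For finite $\bX$, let $v_n(x)$ be the supremum of $V^\sigma(x)$ over admissible plans with memory $n\ge|\bX|$. We use two facts about these numbers.

First, $v_n(x)\uparrow v(x)$. Indeed, switching an admissible plan to $\bar\sigma$ from date $t$ onward weakly increases $w$ at all earlier histories. The result is admissible, has finite memory, and changes $V(x)$ by at most $2K\delta_1^t$.

Second, for each $n$ there are finitely many choices of the automaton and of $Q$. For each choice, \eqref{eq:rec} and admissibility are finitely many polynomial conditions on the stopping probabilities and payoffs. By effective quantifier elimination over the reals \cite{Tarski}, in a rational game $v_n(x)$ is algebraic. Moreover, the statements ``$v_n(x)$ is attained with memory $n$'' and ``$v_m(x)\le v_n(x)$'' are decidable.

\begin{proof}[Proof of Theorem \ref{thm:renewal}]
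Let $\mathcal C_y$ be the set of admissible plans starting at $y$ with $P(y)=Q(y)=0$. Let $u^*(y)$ be the supremum of $u(y)$ over $\mathcal C_y$, and let $E$ be the set of states where this supremum is attained. Since an optimal plan exists, at each $x$ one of the following holds: $v(x)=V_S(x)$; or $x\in\Gamma$ and $v(x)=g_1(x)$; or $x\in E$ and $v(x)=u^*(x)$. It therefore suffices to attain $u^*$ on $E$ with finite memory, and we may assume $E\ne\emptyset$.

For $y\in E$, let $w^*(y)$ be the supremum of $w(y)$ over the maximizers in $\mathcal C_y$. Put
\[
\kappa=\tfrac12\min_{y\in E}\big(w^*(y)-f_2(y)\big)>0 .
\]
Fix $0<\varepsilon<(1-\delta_2)\kappa$, and choose maximizers $\sigma_y\in\mathcal C_y$ with $w(y)\ge w^*(y)-\varepsilon$.

Consider $\sigma_y$. Call a history $\omega=(y,x_1,\dots,x_t)$ \emph{active} if it has positive probability and if $P<1$ and $Q=0$ at all its prefixes, including itself. Let $\pi(\omega)$ be the product of $\delta_2^t$, the probability of $\omega$, and the factors $1-P$ over these prefixes. Define the weighted slack
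\[
S(\omega)=\pi(\omega)\big(w(\omega)-f_2(x_t)\big)\in(0,2K\delta_2^t].
\]
We have $S(y)>\kappa$. The set $\cT_y$ of active histories all of whose prefixes have $S>\kappa$ is a finite tree. Call an active history a \emph{renewal} if it is not in $\cT_y$ but its predecessor is.

Suppose that we change the plan strictly after an active history $\omega$, so that $w(\omega)$ changes by $\Delta w$. By \eqref{eq:rec}, the weighted slack of each prefix of $\omega$ changes by $\pi(\omega)\Delta w$. Now let $\omega$ be a renewal ending in $x$, and substitute after $\omega$ any plan of $\mathcal C_x$. Then $\pi(\omega)\Delta w>-S(\omega)\ge-\kappa$, so all prefixes keep a positive slack. The modified plan thus lies in $\mathcal C_y$. Its value $u(y)$ changes by a positive multiple of the change in $u(\omega)$. Since $\sigma_y$ is a maximizer, we conclude that
\begin{equation}\label{eq:renew}
x\in E,\qquad u(\omega)=u^*(x),\qquad w(\omega)\le w^*(x).
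\end{equation}

Define plans $\hat\sigma_y$, $y\in E$, recursively. The plan $\hat\sigma_y$ agrees with $\sigma_y$ on $\cT_y$ and on the immediate successors of $\cT_y$ that have positive probability. After a renewal ending in $x$, it proceeds as $\hat\sigma_x$ does after its initial state. On all remaining histories it equals $\bar\sigma$. These plans have finite memory.

Let $\hat u(y),\hat w(y)$ be their initial payoffs. Summing over the renewals $\omega$ of $\sigma_y$, with last states $x_\omega$, we have
\[
\hat w(y)=w(y)+\sum_\omega\pi(\omega)\big(\hat w(x_\omega)-w(\omega)\big),\qquad\sum_\omega\pi(\omega)\le\delta_2 .
\]
By \eqref{eq:renew}, $\Delta=\max_E(w^*-\hat w)^+$ satisfies $\Delta\le\varepsilon+\delta_2\Delta$. Hence $\Delta<\kappa$. In passing from $\sigma_y$ to $\hat\sigma_y$, each weighted slack in $\cT_y$ falls by at most $\Delta$, so it stays positive. In particular $\hat w>f_2$ on $E$, which is the constraint at the renewals. Thus $\hat\sigma_y$ is admissible.

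The same identity for the leader, together with \eqref{eq:renew}, gives $\max_E|\hat u-u^*|\le\delta_1\max_E|\hat u-u^*|$. So $\hat u=u^*$ on $E$. Finally, $v=v_n$ for some $n$, and $v_n$ is algebraic if the game is rational.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
By Theorem~\ref{thm:renewal} and the two facts above, a precommitment strategy exists if and only if there is $n$ such that, for all $m\ge n$ and all $x$, the value $v_n(x)$ is attained with memory $n$ and $v_m(x)\le v_n(x)$. This is a $\Sigma^0_2$ condition.

For hardness, let $\mathcal W_n$ be the $n$th recursively enumerable set. The set $\{n\ge1:\mathcal W_n\text{ is finite}\}$ is $\Sigma^0_2$-complete \cite[Chapter IV]{Soare}, and we reduce it to our problem. Put
\[
r=(\delta_1/\delta_2)^2\ne1,\qquad \iota=\operatorname{sign}(1-r).
\]

\emph{Step 1: the machine.} We use one nondeterministic Turing machine, with tape indexed by $\mathbb Z$ and symbols $-L,\dots,L$, where $0$ is the blank. An instruction $e=(q,a,q',b,d)$ applies in the control state $q$ to the scanned symbol $a=a_e$. It writes $b$, moves the head by $d\in\{-1,1\}$ and enters $q'$. Some instructions are \emph{marked} and some are \emph{final}. A final instruction ends the run, which is then called \emph{complete}.

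On input $n$, the tape contains $\iota$ in cell $n$ and blanks elsewhere, and the head starts in cell $1$ in the state $q_0$. If step $t$ of a run executes a marked instruction in cell $j$, the run \emph{collects} the pair $(t,j)$. We require the following.
\begin{enumerate}
\item[(M1)] Every instruction satisfies $\iota bd\le0$.
\item[(M2)] At each step $t\le n$, the head is in cell $t$.
\item[(M3)] If the scanned cell is not blank at a step $t>n$, then no instruction of the current control state reads $0$.
\item[(M4)] Every complete run leaves a blank tape.
\item[(M5)] Let $\cM_n$ be the set of all pairs collected by runs on input $n$. Every finite subset of $\cM_n$ is collected by a single complete run, and $\cM_n$ is finite if and only if $\mathcal W_n$ is finite.
\end{enumerate}
To obtain such a machine, let it walk right to the input cell, recording $n$ in unary, and then enumerate $\mathcal W_n$ deterministically. It writes each new element in unary and then executes one marked instruction. Before the enumeration, and after each marked step, it may instead enter a routine that erases the tape from left to right and ends with a final instruction. This gives (M2), (M4) and (M5).

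For (M3), keep the nonblank cells contiguous by using a filler symbol, and flag the two extreme ones. The control state then records whether the cell being entered is blank. For (M1), represent each nonblank letter by two integers $\pm a$ that are read alike, and write the one with the required sign.

\emph{Step 2: the game.} Let $\mathcal E$ be the set of instructions, and put
\[
J=4L,\qquad D=(2|\mathcal E|+6)J,\qquad\varepsilon=\frac1{4D}.
\]
Let $\alpha>0$ be rational. All constants implied by $O(\cdot)$ depend only on the machine and on $\delta_1,\delta_2$, and $\alpha$ is taken small enough in terms of these. In particular, $\alpha$ does not depend on $n$.

The states are $x_0$, an absorbing state $\partial$, and the following.
\begin{itemize}
\item \emph{Gates}: the control states $q$, and a state $\langle a\rangle$ for each symbol $a\neq0$.
\item \emph{Transfer states}: the instructions $e$, a state $\fee$, states $\keep_a$ for $a\ne0$, and states $\pay_a$ for $a>0$.
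\end{itemize}
Let $A$ be the matrix whose only nonzero entries are
\begin{gather*}
A(x_0,q_0)=\alpha\varepsilon,\qquad A(q,\fee)=\alpha,\qquad A(q,e)=\alpha\ \text{ for each instruction $e$ of $q$},\\
A(\langle a\rangle,\keep_a)=A(\keep_a,\langle a\rangle)=\alpha,\qquad A(\langle a\rangle,\pay_a)=\alpha\ \text{ for }a>0,
\end{gather*}
and, for each instruction $e=(q,a,q',b,d)$ that is not final,
\[
A(e,q')=\alpha\varepsilon^d,\qquad A(e,\langle b\rangle)=\alpha\ \text{ if }b\ne0.
\]
The row sums of $A$ are at most $c\alpha$, where $c\ge1$ depends only on the machine. Put $\Pi=A/\delta_2$, and send the remaining mass to $\partial$. The \emph{weight} of a history that avoids $\partial$ is the product of the entries of $A$ along it. A reward at date $2t$ counts with this weight for the follower, and with $r^t$ times this weight for the leader.

We specify rewards as in Lemma~\ref{lem:threat}. At a transfer state, the follower receives the following \emph{transfer} and the leader receives its negative.
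\[
\begin{array}{c|ccccc}
&e&\fee&\keep_a\ (a<0)&\keep_a\ (a>0)&\pay_a\\\hline
\text{stop}&0&-J&a&-4J&0\\
\text{continue}&J-a_e&-J&0&0&4J+a
\end{array}
\]
In addition, continuing at a marked instruction gives the leader a \emph{bonus} $\alpha$, and continuing at a final instruction gives the follower a bonus $\alpha$. Stopping at a gate gives each player $-2\alpha J$. Stopping at $x_0$ gives the leader $-1$ and the follower
\[
z_n=-\iota(\alpha^2\varepsilon)^n .
\]
All other rewards are zero. Since $|z_n|\le1$, one rational $M$ in Lemma~\ref{lem:threat} serves for all $n$. Only the entry $f_2(x_0)=z_n-\Phi_2(x_0)$ depends on $n$. All stopping times below stop at $\partial$ at the latest.

\emph{Step 3: gates, and the initial states other than $x_0$.} A stop at a gate $q$ can be replaced by continuing once and then stopping. A stop at a gate $\langle a\rangle$ can be replaced by continuing forever at $\langle a\rangle$ and $\keep_a$ while stopping at $\pay_a$. Both rules are acceptable, and both give each player more than $-2\alpha J$. So the replacements preserve acceptability and increase $U_1$. From now on we consider only acceptable stopping times that never stop at a gate.

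For $a>0$, such a stopping time cannot stop at both $\keep_a$ and $\pay_a$ after a gate $\langle a\rangle$, because the follower would then get $-4\alpha J<-2\alpha J$ at the gate. We call a branch through $\langle a\rangle$ a \emph{token} with symbol $a$. At each visit to its gate, a token therefore does one of three things:
\begin{itemize}
\item it \emph{idles}: the total transfer at the next date is $0$, and the token survives;
\item it is \emph{cashed}: the total transfer is $a$, and the token disappears;
\item it \emph{overpays}, which requires $a>0$: the total transfer is $4J+a$, and the token survives.
\end{itemize}
Every nonzero transfer of a token has the sign of its symbol.

From any transfer state, the rewards at later dates are $O(\alpha)$ in total, and they vanish from $\fee$. The table then shows that immediate stopping is best for the leader. Consequently, from a gate $q$, or from $\langle a\rangle$ with $a<0$, it is best to continue once and then stop, and this is acceptable. From $\langle a\rangle$ with $a>0$, it is best to idle forever. Hence $v(x)$ is attained at every $x\ne x_0$. A precommitment strategy exists if and only if $v(x_0)$ is attained.

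From now on the chain starts at $x_0$. Transfers occur at the dates $2t$, which we call \emph{rounds}. For $\rho\ge1$, let $m_t$ be the weighted sum of the transfers in round $t$, to which we add $\iota(\alpha^2\varepsilon)^n$ if $t=n$. Let $\beta_i\ge0$ be the expected discounted bonus of Player $i$, and put $y_n=\iota(r\alpha^2\varepsilon)^n\in(-1,1)$. Then
\begin{equation}\label{eq:U}
U_1-y_n=-\sum_{t\ge1}r^tm_t+\beta_1,\qquad U_2-z_n=\sum_{t\ge1}m_t+\beta_2 .
\end{equation}
Acceptability at $x_0$ means that $U_2-z_n>0$. Let
\[
B_n=\sum_{(t,j)\in\cM_n}\alpha\,r^t\alpha^{2t}\varepsilon^j ,
\]
which converges because $|j|\le t$. We shall prove that
\begin{equation}\label{eq:claim}
\sup_\rho U_1(\rho)=y_n+B_n,\quad\text{and the supremum is attained if and only if $\cM_n$ is finite.}
\end{equation}
By (M5) and Lemma~\ref{lem:threat}, this proves the theorem.

\emph{Step 4: complete runs give acceptable stopping times.} Take a complete run $e_1,\dots,e_T$, with head positions $j_1,\dots,j_T$. In round $t$, continue at $e_t$, and stop at the other instructions and at $\fee$. These histories have weight $\alpha^{2t}\varepsilon^{j_t}$. A nonblank symbol written in cell $k$ creates a token whose transfers have weight $\alpha^{2t}\varepsilon^k$ in each later round $t$. Let this token idle until cell $k$ is next scanned, and cash it in that round.

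In round $t$, the fee and $e_t$ together transfer $-a_{e_t}$. This is cancelled by the token of the scanned cell, or by the added term if $t=n$. Hence all $m_t$ vanish, and $U_2-z_n=\beta_2>0$. The other constraints also hold strictly:
\begin{itemize}
\item at a gate $q$, continuing is worth $\alpha(-a_{e_t}+O(\alpha))>-2\alpha J$ to the follower;
\item at $e_t$, it is worth $J-a_{e_t}+O(\alpha)>0$;
\item at $\langle a\rangle$, it is worth at least $-\alpha L>-2\alpha J$;
\item at $\keep_a$, it is worth $\alpha^la$ for some $l\ge2$, which exceeds the stopping reward;
\item at $\pay_a$, it is worth $4J+a>0$.
\end{itemize}
So this stopping time is acceptable, and $U_1-y_n$ is the part of $B_n$ collected by the run. By (M5), the supremum in \eqref{eq:claim} is at least $y_n+B_n$, and this number is achieved if $\cM_n$ is finite.

\emph{Step 5: regular rounds.} Stopping at $x_0$ gives the leader $-1<y_n$, so let $\rho\ge1$ be acceptable. Suppose inductively that the rounds before $t$ have selected nonfinal instructions that form a run. Let $q$ and $j$ be the control state and head position after this run. Suppose also that the surviving histories outside $\partial$ at date $2t-1$ are as follows.
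\begin{itemize}
\item One history ends in $q$ and has weight $\alpha^{2t-1}\varepsilon^j$.
\item For each nonblank cell $k$ already written by the machine, there is at most one token. It carries the current symbol of that cell and has weight $\alpha^{2t-1}\varepsilon^k$.
\end{itemize}
This holds for $t=1$. We can then write
\[
m_t=\alpha^{2t}\sum_kD_k\varepsilon^k,\qquad D_k\in\mathbb Z,\quad|D_k|\le D.
\]
For $k\ne j$, the integer $D_k$ is the transfer of the token in cell $k$, or $0$ if there is none. The head last left a cell $k<j$ by moving right, and a cell $k>j$ by moving left. So (M1) gives
\begin{equation}\label{eq:sign}
\iota D_k\le0\quad(k<j),\qquad \iota D_k\ge0\quad(k>j).
\end{equation}
For the scanned cell,
\[
D_j=-J+\sum_{e\text{ continued}}(J-a_e)+\xi .
\]
Here $\xi=\iota$ if $t=n$, by (M2). Otherwise $\xi$ is the transfer of the token in cell $j$, or $0$ if there is none.

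Call round $t$ \emph{regular} if $D_k=0$ for all $k\le j$. In that case $\iota m_t\ge0$ by \eqref{eq:sign}. Moreover, the token in cell $j$ does not overpay, since that would make $D_j$ positive. So $|\xi|\le L$. If no instruction were continued, we would have $D_j\le-J+L<0$. If two or more were, we would have $D_j\ge J-3L>0$. Thus exactly one instruction $e$ is continued, and $a_e=\xi$.

This instruction reads the scanned symbol. That is clear if $t=n$ or if the cell is blank. Otherwise $t>n$, the symbol is some $a\ne0$, and $\xi\in\{0,a\}$. By (M3), $a_e\ne0$. Hence $a_e=a$, and \emph{the token of the scanned cell is present and is cashed}. So $e$ extends the run, and the induction continues unless $e$ is final.

\emph{Step 6: the upper bound.} There are three cases.

\emph{Case 1. A regular round selects a final instruction.} By (M4), each nonblank symbol that is written is later scanned. By Step 5, its token is still present at that step and is cashed then. So no token is cashed away from the head, and none survives the run. The only other nonzero transfers of tokens are overpayments. Hence all $m_t\ge0$, and \eqref{eq:U} gives $U_1-y_n\le\beta_1$. Here $\beta_1$ is a finite partial sum of $B_n$.

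\emph{Case 2. There are infinitely many regular rounds.} Then $\beta_2=0$, so $\sum m_t>0$. Since all $\iota m_t\ge0$, we must have $\iota=1$, all $m_t\ge0$, and some $m_t>0$. Thus $U_1-y_n<\beta_1\le B_n$.

\emph{Case 3. There is a first round $T$ that is not regular.} Let $j$ be the head position in that round, and put $\pi=\alpha^{2T}\varepsilon^j$. If $k\le j$ is the least index with $D_k\ne0$, then
\begin{equation}\label{eq:gap}
|m_T|\ge\alpha^{2T}\varepsilon^k\Big(1-\frac{D\varepsilon}{1-\varepsilon}\Big)\ge\frac\pi2 .
\end{equation}
By (M1) and Step 3, the tokens to the left of $j$ contribute nonpositive amounts to $\iota m_t$ in all later rounds, and they earn no bonuses. All other surviving histories outside $\partial$ in round $T$ have total weight $O(\pi)$. Their descendants in round $t$ have total weight $O(\pi)(c\alpha)^{2(t-T)}$. If $n>T$, then $j=T$, and the term added in round $n$ has absolute value $\pi(\alpha^2\varepsilon)^{n-T}$. Consequently,
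\begin{equation}\label{eq:tail}
\iota m_t\le O(\pi)(c\alpha)^{2(t-T)}\quad(t>T),\qquad\beta_2=O(\alpha\pi),\qquad\beta_1\le B_n+O(\alpha r^T\pi).
\end{equation}

Let $T'=T+1$ if $\iota m_T>0$, and $T'=T-1$ otherwise. We add $r^{T'}(U_2-z_n)>0$ to the first identity in \eqref{eq:U} and obtain
\[
U_1-y_n<\sum_{t\ge1}\iota\big(r^{T'}-r^t\big)\cdot\iota m_t+\beta_1+r^{T'}\beta_2 .
\]
The coefficient $\iota(r^{T'}-r^t)$ has the sign of $t-T'$. So the terms with $t<T$ are nonpositive. By \eqref{eq:gap} and the choice of $T'$, the term with $t=T$ is at most $-c_0r^T\pi/2$, where $c_0=|1-r|\wedge|1-1/r|>0$. For $t>T$, the coefficient lies between $0$ and $r^T(r+1/r+r^{t-T})$. By \eqref{eq:tail}, these terms sum to at most $O(\alpha r^T\pi)$. Therefore
\[
U_1-y_n<B_n-r^T\pi\big(c_0/2-O(\alpha)\big)<B_n .
\]

In all three cases $U_1\le y_n+B_n$. Equality can hold only in Case 1, and only if $\cM_n$ is finite. Together with Step 4, this proves \eqref{eq:claim}.
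\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
A computable bound on the memory would remove the quantifier over $n$ at the start of the preceding proof. Nonexistence of a precommitment strategy would then be recursively enumerable, contradicting $\Sigma^0_2$-completeness.

For the second assertion, choose $n$ with $\mathcal W_n=\{k!:k\ge1\}$, and let $t_1<t_2<\cdots$ be the marked steps. Elements are written in unary before they are marked, so $t_k\ge k!$. Hence $t_{k+1}/t_k$ is unbounded. There is an integer $p\ge2$ such that the term of $B_n$ belonging to step $t$ is an integer multiple of $p^{-t}$. For small $\alpha$, this term is at most $2^{-t}$. The $k$th partial sum of $B_n$ is thus a multiple of $p^{-t_k}$, and its distance from $B_n$ lies in $(0,2^{1-t_{k+1}}]$. By Liouville's theorem, $B_n$ is transcendental. So is $v(x_0)=y_n+B_n-\Phi_1(x_0)$.
\end{proof}

\begin{thebibliography}{99}
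\bibitem{BPSTT} S.~Bahmani, S.~Paul, S.~Schewe, S.~Tasdighi Kalat, and A.~Trivedi. Asymmetrically discounted stochastic games. In \emph{CONCUR 2026}, LIPIcs 391, article 14, 2026.
\bibitem{BE} P.~Bank and N.~El Karoui. A stochastic representation theorem with applications to optimization and obstacle problems. \emph{Ann. Probab.}, 32:1030--1067, 2004.
\bibitem{BH} U.~Boker and G.~Hefetz. On the comparison of discounted-sum automata with multiple discount factors. arXiv:2301.04086, 2023.
\bibitem{CLN} S.~Christensen, K.~Lindensj\"o, and B.~A. Neumann. Markovian randomized equilibria for general Markovian Dynkin games in discrete time. arXiv:2307.13413, 2023.
\bibitem{CK} H.~Cole and F.~Kubler. Recursive contracts, lotteries and weakly concave Pareto sets. \emph{Rev. Econ. Dyn.}, 15:479--500, 2012.
\bibitem{DWW} A.~Dvoretzky, A.~Wald, and J.~Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Ann. Math. Statist.}, 22:1--21, 1951.
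\bibitem{Dynkin} E.~B. Dynkin. Game variant of a problem on optimal stopping. \emph{Soviet Math. Dokl.}, 10:270--274, 1969.
\bibitem{FGR} E.~Filiot, R.~Gentilini, and J.-F. Raskin. The adversarial Stackelberg value in quantitative games. In \emph{ICALP 2020}. arXiv:2004.12918.
\bibitem{HZ} S.~Hamad\`ene and J.~Zhang. The continuous time nonzero-sum Dynkin game problem and application in game options. \emph{SIAM J. Control Optim.}, 48:3659--3669, 2010.
\bibitem{HH} M.~Harris and B.~Holmstr\"om. A theory of wage dynamics. \emph{Rev. Econ. Stud.}, 49:315--333, 1982.
\bibitem{LMCPI} J.~Letchford, L.~MacDermed, V.~Conitzer, R.~Parr, and C.~L. Isbell. Computing optimal strategies to commit to in stochastic games. In \emph{AAAI 2012}.
\bibitem{MM} A.~Marcet and R.~Marimon. Recursive contracts. \emph{Econometrica}, 87:1589--1631, 2019.
\bibitem{McC} A.~McClellan. Experimentation and approval mechanisms. \emph{Econometrica}, 90:2215--2247, 2022.
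\bibitem{Soare} R.~I. Soare. \emph{Recursively Enumerable Sets and Degrees}. Springer, 1987.
\bibitem{Strotz} R.~H. Strotz. Myopia and inconsistency in dynamic utility maximization. \emph{Rev. Econ. Stud.}, 23:165--180, 1955.
\bibitem{Tarski} A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
\bibitem{TW} J.~Thomas and T.~Worrall. Self-enforcing wage contracts. \emph{Rev. Econ. Stud.}, 55:541--554, 1988.
\bibitem{ZCC} H.~Zhang, Y.~Cheng, and V.~Conitzer. Efficient algorithms for planning with participation constraints. In \emph{EC 2022}. arXiv:2205.07767.
\bibitem{ZZ} J.~Zhang and Z.~Zhou. Stackelberg stopping games. arXiv preprint, 2025.
\end{thebibliography}

\end{document}
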